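# On the Sample Complexity of Entropy Minimization with Continuous-Valued Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fayyad and Irani (1992) proved that entropy minimization cuts a continuous-valued attribute only at class boundaries, and offered this as formal support for the heuristic. We determine when the resulting algorithm learns. The target is a two-class decision tree of fixed size, the examples are free of noise, and their distribution is arbitrary. With one attribute, error $\varepsilon$ is reached with $O(1/\varepsilon)$ examples. With two attributes, we prove that the heuristic still learns every target under every distribution, and that the number of examples it needs in the worst case is doubly exponential, $\exp\exp(\varepsilon^{-\Theta(1)})$. With three attributes no number of examples suffices, even for a target with four leaves. The lower bounds survive every stopping rule and every pruning method.

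**Keywords.** Decision trees, entropy minimization, continuous-valued attributes, distribution-free learning, sample complexity

## 1. Introduction

Top-down programs such as ID3 (Quinlan, 1986) and CART (Breiman et al., 1984) treat a continuous-valued attribute by trying every threshold and keeping the one that leaves the least impurity. Fayyad and Irani (1992) asked whether this step can be trusted when the impurity is class entropy. They showed that the chosen threshold never falls inside a run of examples of one class. Elomaa and Rousu (1999) extended this property to other criteria and to multiway splits.

The boundary property concerns a single cut. The reason for wanting it is the hope that good cuts add up to a small and accurate tree. We examine that hope in a favorable setting: the number of attributes is fixed, there is no noise, and a tree with $s$ leaves classifies all examples correctly. Table 1 gives the answer.

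*Table 1.* Worst-case behavior on $N$ random examples, for fixed $s\ge4$.

| Attributes | Leaves | Expected error | Examples needed for error $\varepsilon$ |
|---|---|---|---|
| 1 | at most $s$ | $\Theta(1/N)$ | $\Theta(1/\varepsilon)$ |
| 2 | $N/(\ln\ln N)^{\Theta(1)}$ | $(\ln\ln N)^{-\Theta(1)}$ | $\exp\exp(\varepsilon^{-\Theta(1)})$ |
| 3 or more | $\Theta(N)$ | $\Theta(1)$ | no finite number |

The first row follows from known results. The other two are new, and they provide:

- a guarantee for the unmodified heuristic on two attributes, with no condition on the distribution or on the shape of the target tree,
- a lower bound of the same doubly exponential form, and
- a proof that no such guarantee exists for more attributes.

Section 2 defines the problem and Section 3 relates it to earlier work. Sections 4 and 5 prove the two bounds for two attributes, and Section 6 treats three.

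## 2. The heuristic and the learning problem

An example is a point $x\in\mathbb R^d$ with a class $y\in\{-1,+1\}$. Sets of examples may contain repetitions. For a set $X$, let $D(X)$ be the sum of its classes, let $\beta_X=D(X)/|X|$, and let $H(X)$ be $|X|$ times its class entropy, in natural logarithms.

**Definition 1:** A *cut* of a set $C$ consists of an attribute and the midpoint of two consecutive distinct values of that attribute in $C$. If it divides $C$ into $A$ and $B$, its *gain* is $G=H(C)-H(A)-H(B)$. The *entropy tree* of a sample is obtained by applying a cut of largest gain at every node that contains both classes. Ties go to the first attribute and then to the lowest threshold.¹ Each leaf predicts the class of its examples.

**Definition 2:** Draw $N$ independent points from a distribution on $\mathbb R^d$, and classify them by a *target* tree with threshold tests and at most $s$ leaves. Let $e_d(s,N)$ be the supremum, over distributions and targets, of the expected probability that the entropy tree misclassifies a new point. The *sample complexity* for error $\varepsilon$ is the least $N_0$ such that $e_d(s,N)\le\varepsilon$ for all $N\ge N_0$.

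We collect some standard facts. Let $\mathrm{KL}(\beta\|\beta')$ be the relative entropy between the class distributions with means $\beta$ and $\beta'$. Coding the classes of $X$ as if their mean were $\beta$ costs $H(X)+|X|\,\mathrm{KL}(\beta_X\|\beta)$, and this cost is additive over examples. Hence

$$G=\min_\beta\ \big(|A|\,\mathrm{KL}(\beta_A\|\beta)+|B|\,\mathrm{KL}(\beta_B\|\beta)\big)\ \le\ |A|\,\mathrm{KL}(\beta_A\|\beta_B),\tag{1}$$

with the minimum at $\beta=\beta_C$. The Pinsker and chi-square bounds read

$$\tfrac12(\beta-\beta')^2\ \le\ \mathrm{KL}(\beta\|\beta')\ \le\ \frac{(\beta-\beta')^2}{1-\beta'^2}.\tag{2}$$

Writing $\Delta(A)=D(A)-\beta_C|A|$, we obtain

$$G\ \ge\ \frac{\Delta(A)^2}{2}\left(\frac1{|A|}+\frac1{|B|}\right).\tag{3}$$

The second derivative of $\mathrm{KL}(\beta\|\beta')$ in $\beta$ is $1/(1-\beta^2)$. So if $\beta_A$ and $\beta_B$ are $O(\zeta)$ with $\zeta\to0$, then (3) is an equality up to a factor $1+O(\zeta)$.

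We use Bernstein's inequality in the following form. If $|\varphi|\le1$ and $N\,\mathbb E\varphi^2\le v$, then the sum of $\varphi$ over the sample deviates from its mean by at least $w\le v$ with probability at most $2e^{-w^2/(4v)}$. The letter $c$ denotes positive absolute constants, which may change from line to line.

## 3. Discussion of the problem

With one attribute, the boundary theorem says that the leaves of the entropy tree are the runs of the sorted sample. There are at most $s$ of them. Among $N+1$ examples, one that is left out can be misclassified only if it is next to a change of class. Thus $e_1(s,N)\le2(s-1)/(N+1)$, which is optimal up to a constant factor (Haussler et al., 1994).

More attributes do not make the learning problem itself hard. A smallest consistent tree has expected error $O(s\ln(dN)/N)$ (Blumer et al., 1989), and for fixed $d$ it can be found in polynomial time (Kobourov et al., 2022).

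The known guarantees for greedy trees need further assumptions. Kearns and Mansour (1999) assume that some test is always correlated with the class, and Chi et al. (2022) assume a sufficient decrease of impurity in every box. Scornet et al. (2015) treat additive targets, and Brutzkus et al. (2020) treat smoothed product distributions.

There are two familiar objections to greedy trees, and neither settles our question. The first is that a parity can be hidden among irrelevant attributes (see Blanc et al., 2020, 2021). This needs $d$ to grow: on $d$ Boolean attributes every consistent tree has expected error at most $2^d/N$. The second is that infinitely many stripes can draw the cuts away from a checkerboard (Devroye et al., 1996, Chapter 20; Biau et al., 2008). That target is not a finite tree. Our lower bounds borrow the idea of a decoy, but must place it entirely in the distribution.

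Informally, the plane is special for the following reason. Only a bounded number of paths in the tree can contain a corner of the target, so the heuristic can fail only by shaving tiny pieces off these few nodes. Its preference for such end cuts is well known (Breiman et al., 1984; Cattaneo et al., 2022). But at each of about $\ln N$ scales, sampling noise offers a gain $g$ with probability roughly $e^{-g}$. Noise therefore interrupts the shaving unless the shavings gain about $\ln\ln N$. The difficulty in proving this is that every node has been selected by looking at the whole sample. With three attributes a corner becomes an edge, which many nodes can share, and the argument fails altogether.

## 4. Two attributes are always learned

**Theorem 1.** *For every $s$ there is $c_s>0$ such that $e_2(s,N)=O_s((\ln\ln N)^{-c_s})$. The expected number of leaves is $O_s(N(\ln\ln N)^{-c_s})$, uniformly over distributions and targets.*

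We first bound two kinds of subtree, then bound the length of the paths that lead to them. The four *sides* are left, right, bottom and top.

### 4.1. Two kinds of small subtree

**Lemma 1.** *If some class has $b$ examples at a node, the subtree at that node has at most $9b+1$ leaves.*

**Proof:** Assume $b\ge1$ and call these examples rare. At most $b-1$ cuts have rare examples in both children. Every other cut removes from one side a set with no rare example. As in the boundary theorem, it removes as much as it can: the removed set has $H=0$, and $H$ of the remainder strictly decreases as more is removed. So each side is trimmed at most once while the set of rare examples stays the same. At most $2b-1$ nonempty sets of rare examples occur. The number of cuts is at most $b-1+4(2b-1)$. □

The next proof adapts the square-root potential of Kearns and Mansour (1999).

**Lemma 2.** *Suppose that a node has $n$ examples, and that one attribute can be divided into $s$ intervals on each of which their class is constant. Then the subtree has $O_s(n^{1-\rho})$ leaves, where $\rho=1/(200s^4)$.*

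**Proof:** The hypothesis passes to descendants. Consider one with class counts $a\ge b\ge1$. Let a cut send fractions $\alpha$ and $\delta$ of the two classes to one child. By the symmetry of mutual information,

$$G=\min_\pi\ \big(a\,\mathrm{kl}(\alpha\|\pi)+b\,\mathrm{kl}(\delta\|\pi)\big),$$

where $\mathrm{kl}$ is relative entropy written in terms of probabilities.

As the threshold passes over the $s$ intervals, $\alpha-\delta$ starts and ends at $0$ and has total variation $2$. Some cut therefore has $|\alpha-\delta|\ge1/s$. By Pinsker's inequality its gain is at least $2ab/((a+b)s^2)\ge\gamma b$, where $\gamma=s^{-2}$.

For the chosen cut it follows that $\gamma b\le G\le b\,\mathrm{kl}(\delta\|\alpha)$. Put $\eta=|\alpha-\delta|>0$. The chi-square bound gives $\alpha(1-\alpha)\le\eta^2/\gamma$. Name the children so that $\alpha\le1/2$, and put

$$u=\sqrt{\alpha\delta},\qquad v=\sqrt{(1-\alpha)(1-\delta)}.$$

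Then $\alpha\le2\eta^2/\gamma$ and $\delta\le3\eta/\gamma$, so $u^{2/3}\le2\eta/\gamma$. Also $\alpha(1-\delta)+\delta(1-\alpha)\le2\alpha(1-\alpha)+\eta\le3\eta/\gamma$. Hence

$$1-(u+v)^2=\frac{\eta^2}{\big(\sqrt{\alpha(1-\delta)}+\sqrt{\delta(1-\alpha)}\big)^2}\ge\frac{\gamma\eta}{6},$$

and $1-u-v\ge\gamma\eta/12$.

Let $\xi=\gamma^2/100=2\rho$. The weighted inequality of arithmetic and geometric means gives $v^{1-\xi}\le(1-\xi)v+\xi$ and $u^{1-\xi}\le(1-3\xi)u+3\xi u^{2/3}$. Therefore

$$u^{1-\xi}+v^{1-\xi}\le1-(1-\xi)\frac{\gamma\eta}{12}+\frac{6\xi\eta}{\gamma}\le1.$$

Thus the potential $(ab)^{(1-\xi)/2}$ of a node is at least the sum of the potentials of its children. An impure node has potential at least $1$, so at most $n^{1-\xi}$ impure nodes have two pure children.

Finally, $H\le b\ln(en)$ and $G\ge\gamma b$, so $H$ shrinks by at least a factor $1-\gamma/\ln(en)$ at each level. An impure node has $H>1$. The depth is therefore $O(s^2\ln^2(en))$, and there are $O_s(n^{1-\xi}\ln^2(en))$ impure nodes. □

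### 4.2. Large nodes cannot be shaved for long

Fix any set $U$ of $M$ examples classified by the target. Toss a fair coin for each example to decide whether it belongs to the sample $S$. Put $T=\lfloor(\ln\ln M)^{1/6}\rfloor$, and call a node *heavy* if it has at least $M/T$ examples of each class.

**Lemma 3.** *For all sufficiently large $M$, with probability at least $1-\exp(-M^{1/3})$, every heavy node of the entropy tree of $S$ has depth at most $5M/T$.*

**Proof:** We show that a longer path has a short description, from which it can be replayed while looking only at coins near the sides of the current node. The unseen coins must then pass many tests, which is unlikely for every description.

*The path.* For each side, order $U$ from that side inward, breaking ties in a fixed way. A *slab* of $V\subseteq U$ is an initial segment of $V$ in one of these orders that does not separate equal attribute values.

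Suppose that $S=S_0\supset\dots\supset S_p$ is a path of heavy nodes with $p>5M/T$. Put $U_0=U$. Let $P_i$ be the smallest slab of $U_i$, on the side removed at step $i$, that contains $S_i\setminus S_{i+1}$. Put $U_{i+1}=U_i\setminus P_i$. Then $S_i=S\cap U_i$ and $\sum|P_i|\le M$.

Call step $i$ *short* if $|P_i|\le T$. At most $M/T$ steps are not short, so some side $\sigma$ has more than $M/T$ short steps. Since $S_{i+1}$ is heavy, (1) bounds the gain of a short step by $T\ln T\le T^2$. No other cut of $S_i$ gains more. By (3), at a short step every slab $Q$ of $U_i$ with $|Q|<M/T$ satisfies

$$\Big(\sum_{u\in Q\cap S}(y_u-\beta_{S_i})\Big)^2\le2T^2|Q|.\tag{4}$$

*The scale.* Put $L=\lceil\ln^2M\rceil$ and $\theta=10\ln\ln M/\ln M$. Consider the numbers $\Lambda=2\lceil M^{1/4}\rceil L^j$, $j\ge0$, that are at most $\sqrt M$. There are at least $1/\theta$ of them, and the ranges $(\Lambda,\Lambda L]$ are disjoint. We can therefore choose $\Lambda$ so that the slabs with $\Lambda<|P_i|\le\Lambda L$ have total size at most $\theta M$. Call a step *long* if $|P_i|>\Lambda L$.

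Assign step $i$ to *window* $\lfloor(M-|U_i|)/\Lambda\rfloor$. Let $h_k\le L$ be the least positive integer such that $|P_i|\le h_k\Lambda$ for all steps of window $k$ that are not long. At most $\theta M/\Lambda$ windows have $h_k>1$, and

$$\sum_{k:\,h_k>1}(h_k+1)\Lambda\le3\theta M.\tag{5}$$

*The description.* It consists of $\Lambda$, $\sigma$, $p$, the two class counts of $S$, the numbers $h_k$, and the index, side and size of each long step. There are at most $M/(\Lambda L)$ long steps. For a given $\Lambda$, the logarithm of the number of possible descriptions is at most

$$O\Big(\ln M+\frac{M}{\Lambda L}\ln M+\frac{\theta M}{\Lambda}\ln\frac L\theta\Big)=\frac M\Lambda(\ln M)^{-1+o(1)}.\tag{6}$$

*The replay.* Given a description, start with $V=U$ and all coins hidden. Maintain the class counts of $S\cap V$ by subtracting from the counts in the description. Stop if either count falls below $M/T$ or an instruction cannot be carried out.

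At a long step, expose the coins of the listed slab and remove it. At any other step, in window $k$, expose the first $h_k\Lambda$ points of $V$ on each side. Consider the slabs with at most $h_k\Lambda$ points whose innermost value is taken by a member of $S$. The maintained counts determine their gains and their order under the tie rule. Choose the best and remove it.

Among the short steps on side $\sigma$, call those numbered $1,\ 6\Lambda+1,\ 12\Lambda+1,\dots$ *checkpoints*. At a checkpoint, before the removal, let $Q$ be the smallest slab of $V$ on side $\sigma$ with at least $6\Lambda$ points. If $|Q|\le24T\Lambda$ and at least $\Lambda$ of its coins are hidden, make a *test*: expose these coins and check (4), using the maintained counts.

*The true description passes many tests.* With this description the replay follows the true path. Indeed, at a step that is not long the true slab is a candidate, and distinct candidates give distinct cuts because $\Lambda L<|S_i|/2$. By (4), every test is passed.

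There are at least $M/(6T\Lambda)$ checkpoints. Each set $Q$ contains at most $6\Lambda$ distinct values of its attribute, and every step on side $\sigma$ removes the outermost remaining value. So $Q$ is gone by the next checkpoint, and the sets $Q$ are disjoint. At most $M/(24T\Lambda)$ of them are too large.

Now count the coins of $Q$ that are already exposed. None comes from an earlier test or from a long step. A point exposed in a window with $h_k=1$ is still among the first $\Lambda$ points of some side, so there are at most $4\Lambda$ of these. A point exposed in a window with $h_k>1$ was among the first $(h_k+1)\Lambda$ points of some side at the first step of that window. By (5) there are at most $12\theta M$ such points altogether, so at most $12\theta M/\Lambda$ sets $Q$ contain more than $\Lambda$ of them. The number of tests is thus at least

$$\frac M\Lambda\Big(\frac1{6T}-\frac1{24T}-12\theta\Big)\ge\frac{M}{12T\Lambda}.$$

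*A fixed description rarely does so.* Fix a description before tossing the coins. We do not condition on its being true, so the hidden coins remain independent and fair throughout the replay.

At a test, the maintained mean $\beta$ is already determined, and $|y-\beta|\ge2/T$ for both classes. Choose $\Lambda/2$ hidden points of $Q$ with the same class $y$, and condition on the other coins of $Q$. The sum in (4) is a constant plus $(y-\beta)(Z-\Lambda/4)$, where $Z$ is binomial with parameters $\Lambda/2$ and $1/2$. The test fails if $Z$ deviates from its mean by at least $4T^{5/2}\sqrt\Lambda$ in the direction that reinforces the constant. By Stirling's formula this has probability at least $\exp(-O(T^5))=(\ln M)^{-o(1)}$.

The probability of passing $M/(12T\Lambda)$ tests in succession is therefore at most $\exp\big(-(M/\Lambda)(\ln M)^{-o(1)}\big)$. Sum over the descriptions using (6), and then over $\Lambda\le\sqrt M$. □

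### 4.3. From few leaves to small error

**Proof of Theorem 1:** A *corner* is a pair $(v_1,v_2)$ in which $v_j$ is a threshold used by the target on attribute $j$. There are fewer than $s^2$ corners. A node *straddles* a corner if, for both $j$, it has examples on both sides of $v_j$. At most one child of a node can straddle a given corner, so the nodes that do so form a path from the root. If a node straddles no corner, then the target's thresholds on one of the attributes do not divide it, and Lemma 2 applies.

Call a node *active* if it is heavy and straddles a corner. Ancestors of active nodes are active. On the event of Lemma 3 there are $O_s(M/T)$ active nodes, and deleting them leaves $O_s(M/T)$ subtrees. Fewer than $s^2$ of their roots straddle a corner. Those roots are not heavy, so each has $O(M/T)$ leaves below it by Lemma 1. The other roots have sizes $n_i$ with $\sum n_i\le M$. By Lemma 2 and concavity, the total number of leaves is at most

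$$O_s\Big(M/T+\sum n_i^{1-\rho}\Big)=O_s(MT^{-\rho}).$$

Call this last bound $\ell$. For large $M$ we have $\ell\le M$.

We finish with the usual double sample argument (Blumer et al., 1989). Let $U$ consist of $M=2N$ independent examples, and condition the coins on $|S|=N$. This multiplies the failure probability in Lemma 3 by at most $M+1$, and makes $S$ and $U\setminus S$ independent samples of size $N$.

The way a tree classifies $U$ is determined by its shape, its attributes, its leaf classes, and the number of points of $U$ in each leaf. So trees with at most $\ell$ leaves give at most $16^\ell\binom{M+\ell}{\ell}$ classifications. One that makes $j$ mistakes on $U$ is consistent with $S$ with probability at most $2^{-j}$. Hence, with probability at least $1-1/N$, every consistent one makes $O(\ell\ln(2M/\ell)+\ln N)$ mistakes. The expected error is the expected number of mistakes on $U\setminus S$ divided by $N$, which is $O_s(T^{-\rho}\ln T)$. □

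## 5. Two attributes can require doubly exponentially many examples

**Theorem 2.** *Let the target be the four-leaf tree $\operatorname{sign}(x_1)\operatorname{sign}(x_2)$. For every large $N$ there is a distribution on the plane such that, with probability $1-o(1)$, the entropy tree has $\Omega(N/(\ln\ln N)^{40})$ leaves and every assignment of classes to its leaves has error $\Omega((\ln\ln N)^{-84})$.*

Stopping early or pruning amounts to reassigning classes to the leaves, so neither can help.

We place the examples on the two diagonals and tilt the class frequencies so that thin slices look attractive. A tilt at one scale would occasionally be canceled by noise, allowing a very deep cut. We therefore tilt at many scales, with slowly decreasing strength. A deep cut will then require many cancellations at once.

### 5.1. The distribution

Put

$$\lambda=\ln\ln N,\quad\zeta=\lambda^{-2},\quad K=\lceil\lambda^{16}\rceil,\quad\nu=\lceil\lambda^{50}\rceil,\quad R=\lfloor N/\lambda^6\rfloor,\quad t=\frac N{4R}.$$

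For integers $k\ge1$ and $i\ge0$, and for $0\le u\le K^k$, define

$$\psi_k(u)=\min\Big(\sqrt u,\ \frac{u}{\sqrt{K^{k-1/2}}}\Big),\qquad W_k(iK^k+u)=(-1)^i\Big(\psi_k(u)-\tfrac12K^{k/2}\Big).$$

The wave $W_k$ is continuous, and rises and falls on alternate arcs of length $K^k$. Let $k^*=\lceil\frac12\log_KR\rceil$. Put $a_k=k^{-1/\lambda}$ for $k\le k^*$, so that $1/e\le a_k\le1$, and put $a_k=0$ for $k>k^*$. Let

$$F=\sum_k a_kW_k.$$

For large $N$ we have $|F|\le R^{1/3}$, and $F$ has Lipschitz constant at most $2K^{-1/4}\le1/2$.

A *radius* is a multiple of $1/\nu$ in $(0,R]$. An *arm* is a pair of signs $(\sigma_1,\sigma_2)$. The point of radius $r$ on that arm is $(\sigma_14^{\nu r},\sigma_24^{\nu r})$. It has class $y=\sigma_1\sigma_2$, and we give it probability

$$\frac{1/\nu+y\,\big(F(r)-F(r-1/\nu)\big)}{4R}\ \ge\ \frac1{8\nu R}.$$

Each side has two arms, of opposite classes.

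All intervals $I=(r',r]$ below lie in $(0,R]$ and have endpoints that are multiples of $1/\nu$. Write $|I|=r-r'$ and $F(I)=F(r)-F(r')$, and define $W_k(I)$ likewise. On an arm of class $y$, the expected number of examples with radius in $I$ is $t(|I|+yF(I))$. The *order* of $I$ is the integer $k$ with $K^{k-3/4}<|I|\le K^{k+1/4}$.

**Lemma 4.** *An interval $I$ of order $k\ge1$ satisfies $|F(I)|\le(a_k+O(\zeta))\sqrt{|I|}$. For every radius $m\ge R/2$ and every $k\le k^*$, there is an interval $J_k(m)$ with right endpoint $m$ and length in $[K^{k-1/2},K^k]$ such that $|F(J_k(m))|\ge(a_k-O(\zeta))\sqrt{|J_k(m)|}$.*

**Proof:** The function $\psi_j$ is concave and increasing with $\psi_j(0)=0$, and consecutive arcs of $W_j$ run in opposite directions. So $|W_j(I)|\le\psi_j(\min(|I|,K^j))$, which gives

$$\frac{|W_j(I)|}{\sqrt{|I|}}\le\min\Big(1,\ \sqrt{|I|/K^{j-1/2}},\ \sqrt{K^j/|I|}\Big).$$

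If $I$ has order $k$, the terms with $j\ne k$ sum to $O(K^{-1/8})=O(\zeta)$. Hence $F(I)=a_kW_k(I)+O(\zeta\sqrt{|I|})$, and the first claim follows.

Let $u$ be $m$ modulo $K^k$. If $u\ge K^{k-1/2}$, take length $u$. The wave $W_k$ then changes by exactly $\sqrt u$. Otherwise take length $K^k$. It then changes by $K^{k/2}-2\psi_k(u)\ge(1-2K^{-1/4})K^{k/2}$. Both intervals have order $k$. □

Call $I$ *calm* if, on each arm, the number of examples with radius in $I$ is within $\zeta t\sqrt{|I|}$ of its mean. Otherwise call it *noisy*. Note that $\zeta^2t\ge\lambda^2/4$.

**Lemma 5.** *(a) A given radius lies in a noisy interval of length at least $1$ with probability at most $e^{-c\lambda^2}$. (b) For given $m\ge R/2$ and $1\le h\le k^*$, the intervals $J_1(m),\dots,J_h(m)$ are all noisy with probability at most $e^{-c\lambda^2h}$.*

**Proof:** (a) Consider the intervals through $r$ with length in $[2^i,2^{i+1})$, and split each at $r$. If one is noisy, then on some arm one of its pieces deviates by more than $2w$, where $w=\zeta t2^{i/2}/4$.

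Fix the arm and the direction from $r$, and count the examples within distance $2^{i+1}$. By Bernstein's inequality this count is within $w$ of its mean, and so is $O(t2^i)$, except with probability $2e^{-c\zeta^2t}$. Given such a count, the Dvoretzky–Kiefer–Wolfowitz inequality² puts all pieces within $w$ of their conditional means, except with probability $2e^{-c\zeta^2t}$. Each conditional mean is within $w$ of the true mean. Sum over arms, directions, and the $O(e^\lambda)$ values of $i$.

(b) Choose an arm and a sign for each $k\le h$, in one of $8^h$ ways. Let $\varphi$ be the sum over $k$ of $\pm|J_k|^{-1/2}$ times the indicator of having radius in $J_k$ on the chosen arm. If all the intervals are noisy, then for some choice the sum of $\varphi$ over the sample exceeds its mean by $\zeta th$.

The intervals are nested, and their lengths grow by factors of at least $\sqrt K$. So $|\varphi|\le2|J_k|^{-1/2}\le1$ on $J_k\setminus J_{k-1}$, where $J_0=\emptyset$, and $N\,\mathbb E\varphi^2\le16th$. Bernstein's inequality bounds the probability by $2\cdot8^he^{-\zeta^2th/64}$. □

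### 5.2. Following the central node

By Lemma 5(a) we may assume that every interval of length at least $1$ that contains the radius $1$ or the radius $R$ is calm.

Start at the root with $m=R$. At each cut, *remove* the upper part if the threshold is nonnegative and the lower part otherwise, and pass to the remaining child. The removed examples lie on the two arms of one side. Let $r$ be their least radius. If $r\le m$, say that the cut *jumps* over $(r-1/\nu,m]$, and replace $m$ by $r-1/\nu$. Continue while $m\ge(1-\zeta)R$.

Two properties hold as long as we continue. First, the region of the current node contains every point of radius at most $m$. Indeed, each arm has examples of radius at most $1$, so a cut with $r>1$ has a threshold of absolute value greater than $4^{\nu r}/2$. Second, some side has no example of radius greater than $m$ left on either of its arms, namely the side of the latest jump, or any side before the first jump. We call it the *clean* side.

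**Lemma 6.** *If the chosen cut jumps over a calm interval $I=(m',m]$ of length greater than $K^2$ and order $k$, then $J_j(m)$ is noisy for every $j\le k/2$.*

**Proof:** Note that $j\le k/2$ implies $j\le k^*$. Let $C$ be the current node, $A$ the removed part, $B$ the rest, and $G$ the gain. Put $\ell=|I|$. Let $A'$ consist of the examples of $A$ with radius in $I$. Let $\omega$ be the number of examples of $C$ with radius greater than $m$. Calmness of the intervals ending at $R$ gives $\omega=O(\zeta tR)$, and calmness of $I$ gives

$$|A'|=2t\ell+O(\zeta t\sqrt\ell),\qquad D(A')=2tF(I)+O(\zeta t\sqrt\ell).\tag{7}$$

In particular $\beta_{A'}=O(\ell^{-1/2})$ by Lemma 4. The set $B$ contains both arms of the opposite side up to radius $m$. Since $(0,m]$ is calm and $|F|\le R^{1/3}$,

$$|B|,|C|=\Theta(tR),\qquad\beta_B,\beta_C=O\Big(\frac{\omega}{tR}+\frac\zeta{\sqrt R}\Big)=O(\zeta).\tag{8}$$

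We first show that $\omega=O(t)$. The $\omega$ outer examples lie on the two arms opposite the clean side. Each of these arms shares a side with an arm of the clean side, so its outer examples can be cut off alone. If $\omega>0$, some cut therefore removes at least $\omega/2$ examples, all of one class. By (3) and (8), $G\ge\omega/5$.

For an upper bound on $G$ we use the nearest-neighbor condition for optimal partitions (Chou, 1991):

$$\mathrm{KL}(\beta_{A'}\|\beta_A)\le\mathrm{KL}(\beta_{A'}\|\beta_B).$$

This is trivial if $A'=A$. Otherwise, if it failed, coding $A'$ with $\beta_B$ instead of $\beta_A$ would lower the total cost, and the cut $(A\setminus A',\,A'\cup B)$ would be better. By (2) it implies $|\beta_A-\beta_B|\le3|\beta_{A'}-\beta_B|$. Now (1), (2) and (8) give

$$G=O\Big((t\ell+\omega)\Big(\frac1\ell+\frac{\omega^2}{t^2R^2}\Big)\Big)=O(t+\zeta\omega).$$

Together with $G\ge\omega/5$, this proves $\omega=O(t)$.

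It follows that $\beta_C=O(\zeta/\sqrt R)$ and $\beta_A=O(\zeta)$. Since $\zeta\sqrt\ell\ge1$, it also follows that $\Delta(A)=2tF(I)+O(\zeta t\sqrt\ell)$. Thus $\Delta(A)^2/|B|=O(\zeta t)$, and (3) is an equality up to a factor $1+O(\zeta)$. By Lemma 4,

$$G\le t\,(a_k^2+O(\zeta)).$$

Suppose that $J_j(m)$ is calm. On the clean side, the examples with radius in $J_j(m)$ can be cut off alone, and they satisfy the analogue of (7). By (3) and Lemma 4, this cut gains at least $t\,(a_j^2-O(\zeta))$. But $j\le k/2$ gives

$$a_j^2-a_k^2\ge e^{-2}(1-2^{-2/\lambda})\ge c/\lambda,$$

while $\zeta=\lambda^{-2}$. This cut would beat the chosen one. □

**Proof of Theorem 2:** The current node contains both classes while $m\ge(1-\zeta)R$, and every cut removes an example. So the process eventually passes $(1-\zeta)R$. Its jumps are over disjoint intervals of total length at least $\zeta R$.

Consider the jumps longer than $K^2$. By Lemma 5(a), the noisy ones have expected total length at most $Re^{-c\lambda^2}$. At most one jump starts at each radius. So by Lemmas 6 and 5(b), the calm ones have expected total length at most

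$$\nu R\sum_{k\ge2}K^{k+1}e^{-c\lambda^2\lfloor k/2\rfloor}=o(\zeta R).$$

With probability $1-o(1)$, the jumps of length at most $K^2$ therefore cover a length $\zeta R/2$. There are then at least $\zeta R/(2K^2)=\Omega(N/\lambda^{40})$ jumps, which proves the bound on the leaves.

Different jumps have different least radii $r$. The expected number of radii carrying two or more examples is at most $N^2/(2\nu R)=O(R\lambda^{-38})=o(\zeta R/K^2)$. So with probability $1-o(1)$, at least $\zeta R/(4K^2)$ jumps have exactly one example of radius $r$.

Take such a jump, and put $z=4^{\nu r}$. By symmetry, suppose that it is on the right side and that the example is $(z,-z)$. The point $(z,z)$ has the opposite class. Since $r\le m$, it too reaches the removed child. We claim that the two points reach the same leaf.

This is clear if that child is pure. Otherwise a cut on $x_2$ separates its classes, so its chosen cut produces two leaves. A cut on $x_1$ does not separate the two points. A cut on $x_2$ that separates the classes lies midway between $-z$ and a value of at least $4z$, and so lies above both points. This proves the claim.

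Every assignment of classes to leaves errs on one point of each such pair. Its error is at least $\dfrac{\zeta R}{4K^2}\cdot\dfrac1{8\nu R}=\Omega(\lambda^{-84})$. □

**Corollary 1.** *For two attributes and every fixed $s\ge4$, the sample complexity of the entropy heuristic is $\exp\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$.*

**Proof:** Solve the bounds of Theorems 1 and 2 for $N$. □

## 6. Three attributes are not learned

**Theorem 3.** *(a) For the four-leaf target of Theorem 2 and every large $N$, there is a distribution on $\mathbb R^3$ under which the entropy tree has at least $cN$ leaves in expectation and expected error at least $c$.*

*(b) For every $\kappa\in(0,1/4]$ there is a target tree such that, for every large $N$, some distribution on $\mathbb R^3$ gives expected error at least $1/2-2\kappa$.*

*Both error bounds hold for the best assignment of classes to the leaves.*

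The target will ignore $x_3$, but the heuristic will use $x_3$ to divide the sample into pieces of bounded size.

Let $\mu_+$ and $\mu_-$ be distributions on the positive and the negative points of a planar target. Suppose that they give $x_1$ the same distribution, that they give $x_2$ the same distribution, and that each attribute takes at most $q$ values. Let $t=C_0\kappa^{-2}\ln(q/\kappa)$ for a large absolute constant $C_0$. For $N\ge t$, put $R=\lfloor N/t\rfloor$ and $\tau=N/R\in[t,2t]$.

Draw $x_3=z$ uniformly from $\{0,\dots,R-1\}$, and let $z_0,z_1,\dots$ be its binary digits. Draw the class $y$ with mean

$$\frac\kappa7\sum_{k\ge0}2^{-k/4}(-1)^{z_k}\ \in[-\kappa,\kappa].$$

Then draw $(x_1,x_2)$ from $\mu_y$. Every example agrees with the target.

**Lemma 7.** *Fix a value $z$ of $x_3$. With probability at least $1-\kappa$, the tree has a node, reached by cuts on $x_3$ alone, whose region contains $z$ and at most one other value of $x_3$, and which has at most $8t$ examples.*

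**Proof:** Let $I$ consist of $\ell$ consecutive values of $x_3$, and let $C$ be the set of examples with $x_3\in I$. Call $I$ *good* if $|C|\le2\tau\ell$ and, when $\ell\ge3$, some cut of $C$ on $x_3$ has positive gain greater than that of every cut on $x_1$ or $x_2$. If every $I$ containing $z$ is good, the path toward $z$ reaches the required node. The size condition fails with probability at most $2e^{-\tau\ell/4}$.

Let $\ell\ge3$. Then $I$ contains an aligned binary block of length $2^{k+1}$, with $k\ge0$ and $2^k>\ell/8$. Let $X$ and $X'$ be the sets of examples in its two halves, and put $w=\kappa\tau\ell^{3/4}/100$. The two sets have equal expected sizes, and

$$\mathbb E\,[D(X)-D(X')]=\tfrac27\kappa\tau2^{3k/4}\ge6w.$$

By Bernstein's inequality, except with probability $4e^{-c\kappa^2t\sqrt\ell}$, their sizes differ by at most $w$ and $D(X)-D(X')\ge5w$. Then $\Delta(X)-\Delta(X')\ge4w$. This difference is a combination, with coefficients $-1,2,-1$, of the values of $\Delta$ on three initial segments of $C$ in the order of $x_3$. One of these segments has $|\Delta|\ge w$. By (3) and the size condition, it defines a cut with gain at least

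$$g=\frac{w^2}{4\tau\ell}\ge c\kappa^2t\sqrt\ell.$$

Now condition on the membership of $C$ and on its values of $x_1$. Its classes are independent with a common mean $\beta$, because $x_1$ is independent of $(y,x_3)$. For a set $A$ defined by a threshold on $x_1$, Chernoff's bound gives $|A|\,\mathrm{KL}(\beta_A\|\beta)<g/2$ except with probability $2e^{-g/2}$. The same holds for $x_2$. By (1), all cuts on these two attributes gain less than $g$, except with probability $8qe^{-g/2}$.

At most $\ell$ intervals of length $\ell$ contain $z$. The total failure probability is $O\big(q\sum_{\ell\ge1}\ell e^{-c\kappa^2t\sqrt\ell}\big)$, which is at most $\kappa$ when $C_0$ is large. □

**Proof of Theorem 3:** (a) Take $\kappa=1/4$ and $q=4$, so that $t$ is a constant. Let $x_1$ equal each of $-1$ and $1$ with probability $1/(200t)$, and divide the remaining probability equally between $-9$ and $3$. Under $\mu_y$ put $x_2=y\operatorname{sign}(x_1)$. Then $x_2$ is a fair sign under both distributions.

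Lemma 7 gives at least $3R/8$ leaves in expectation. Fix $z$. The probability that some example has $|x_3-z|\le1$ and $|x_1|=1$ is at most $3\tau/(100t)\le0.06$. So with probability at least $0.69$, the node of Lemma 7 exists and has no example with $|x_1|=1$. Its subtree can then cut $x_1$ only at $-3$. The points $(-1,1,z)$ and $(1,1,z)$ reach the same leaf and have opposite classes. Given $x_3=z$, each has probability at least $3/(1600t)$. Averaging over $z$ proves (a).

(b) Let $q$ be even, and let the target be the checkerboard $(-1)^{x_1+x_2}$ on $\{1,\dots,q\}^2$, a tree with $q^2$ leaves. Let $\mu_+$ and $\mu_-$ be uniform on the two colors. On the event of Lemma 7, the leaves divide the board at $x_3=z$ into at most $8t$ rectangles. In each rectangle the numbers of squares of the two colors differ by at most one. So at least $(q^2-8t)/2$ squares are misclassified, each with conditional probability at least $(1-\kappa)/q^2$. The expected error is at least $(1-\kappa)^2(1/2-4t/q^2)$. Since $t$ is logarithmic in $q$, this is at least $1/2-2\kappa$ for large $q$. □

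**Corollary 2.** *For $d\ge3$, $s\ge4$ and all sufficiently small $\varepsilon$, the sample complexity of the entropy heuristic is infinite.*

**Proof:** Apply Theorem 3(a), holding any further attributes constant. □

## 7. Conclusion

Entropy minimization learns two-class threshold trees, uniformly over distributions, exactly when there are at most two continuous-valued attributes. With one attribute the boundary property makes its tree optimal. With two, sampling noise keeps it from failing, at a doubly exponential cost. With three, an attribute that the target never tests can break an arbitrarily large sample into pieces of bounded size.

These are worst-case statements. The hard distributions depend on the sample size, as is usual in distribution-free lower bounds, and the bounds for two attributes take effect only for extremely large samples. We have not determined the exact power of $\ln\ln N$, nor whether Theorem 1 extends to more than two classes.

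## Notes

1. The tie rule is used only in Lemma 3. The lower bounds hold for every tie rule. A cut is made at an impure node even if the largest gain is zero.
2. For $n$ independent, identically distributed real values, the probability that the count in some half-line differs from its mean by more than $w$ is at most $2e^{-2w^2/n}$ (Massart, 1990).
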